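# Characterization of Objective-Based and Center-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering methods, including $k$-means, $k$-median and min-sum, assign a cost to each cluster and return the partition of least total cost. Ackerman, Ben-David and Loker characterized linkage-based clustering by its input-output behavior, and called for properties that tell the major clustering paradigms apart. We give such characterizations for objective-based and for center-based clustering. No objective is assumed: it is reconstructed from the outputs.

A clustering function that accepts cannot-link constraints minimizes a sum of cluster costs, with values in an ordered abelian group, if and only if it is local, weakly outer consistent, and able to keep a remote group of coincident points together. The cost is essentially unique, and it can be taken real-valued when the function is continuous.

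For ordinary inputs, without constraints, we characterize a class containing $k$-means and min-sum. We also characterize center-based clustering, that is, $k$-medoids with the distances raised to a fixed power.

## 1 Introduction

A user who picks a clustering objective commits to exact exchange rates. The objective decides how much worse one cluster may become so that two others can improve. Few users know their domain in such numerical terms. They are better placed to answer qualitative questions. Should discarding one cluster disturb the others? Should each point lie with its nearest representative?

Ackerman, Ben-David and Loker [3] proposed choosing among clustering methods by questions of this kind. They named linkage-based, center-based and spectral methods as the families to be distinguished, and characterized the first. A clustering function is linkage-based when it is hierarchical and satisfies locality, outer consistency and extended richness. Their argument is built on the hierarchy, since the order of the merges reveals the linkage function. A method such as $k$-medoids has no merges to observe.

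We determine what locality and outer consistency imply when the hierarchy is removed. There are three characterizations.

1. **Objective-based clustering (Theorem 11).** Suppose that inputs may contain cannot-link constraints. A function minimizes a sum of cluster costs exactly when it is local, weakly outer consistent and *cohesive*, a mild richness property.
2. **The family of $k$-means and min-sum (Theorem 27).** On ordinary inputs, we characterize the functions whose cost is real, continuous, monotone and homogeneous, and vanishes only on clusters of diameter zero.
3. **Center-based clustering (Theorem 28).** On ordinary inputs, we characterize the functions that choose $k$ centers among the data points so as to minimize $\sum_x d(x,\text{nearest center})^p$ for a fixed $p>0$.

None of the properties involved refers to a cost or a sum. The main difficulty is to compare collections of clusters that never compete in the same data set. For this we introduce a *switch*, a set of auxiliary points that can absorb either of two collections, but not both. The clustering function must then choose between them. A symmetric chain of three switches shows that these choices are transitive and additive.

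## 2 Previous Work

The modern axiomatic study of clustering functions starts with Kleinberg [11]. Single linkage was characterized by Bosagh Zadeh and Ben-David [7] and by Carlsson and Mémoli [9]. Bosagh Zadeh and Carlsson [8] treat a cut-based method through a property that refers to Gomory–Hu trees. Kuroda et al. [13] study Kleinberg's axioms for hierarchical outputs.

The closest work is [3], together with its version for dendrograms [2]. We take locality and outer consistency from [3], where locality is credited to Bosagh Zadeh. We also follow its plan of extracting an order from the outputs and then representing that order. The taxonomy in [4] records which properties several standard objectives satisfy, which gives necessary conditions only. Puzicha et al. [15] and Ackerman and Ben-David [1] place axioms on a numerical quality function that is given in advance. We are not aware of published work that derives a sum of cluster costs from the behavior of a clustering function.

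Locality has a counterpart in fair division, where it is called consistency or uniformity. Lensberg [14] and Young [17] derive additively separable objectives from it for rules that divide a continuous resource. Their theorems do not apply to partitions. Our handling of ties in locality follows Balinski and Young [6], and in outer consistency it follows Arrow's choice axiom [5]. Passing from an additive order to an ordered group is a standard step in measurement theory [12].

## 3 Preliminaries and Notation

A *data set* is a finite nonempty set $X$ with a symmetric function $d:X\times X\to[0,\infty]$ such that $d(x,x)=0$. As in [3], the triangle inequality is not required. Distinct points may be at distance zero. An infinite distance is a *cannot-link constraint* [16], and a data set with no such constraint is *ordinary*.

Subsets inherit their distances, and an *isomorphism* is a bijection that preserves distances. We write $X\sqcup Y$ for the disjoint union with infinite distances between $X$ and $Y$. We write $\lambda X$ for $X$ with all distances multiplied by $\lambda$. The *diameter* of $X$ is $\max_{x,y}d(x,y)$ and its *radius* is $\min_c\max_x d(x,c)$, where all points range over $X$.

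A *cluster* is a data set of finite diameter. It is *null* if its diameter is zero. A *$k$-clustering* of $X$ is a partition of $X$ into $k$ clusters, and it is null if all of its clusters are. The pair $(X,k)$ is an *input* if $X$ has a $k$-clustering.

**Definition 1 (Clustering function)** *A clustering function $F$ assigns to every input $(X,k)$ a nonempty set $F(X,k)$ of $k$-clusterings of $X$, so that every isomorphism $X\to X'$ carries $F(X,k)$ onto $F(X',k)$. An ordinary clustering function is defined in the same way on ordinary inputs only.*

We call the members of $F(X,k)$ *selected*, and write $F(X,d,k)$ when $d$ varies. The output is a set so that ties can be reported, where [3] assumes that none occur.

## 4 Defining Objective-Based and Center-Based Clustering

We let costs lie in a totally ordered abelian group. This includes the reals, and also objectives that use a second criterion to break the ties of a first.

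**Definition 2 (Cost function)** *A cost function is a map $f$ from clusters to a totally ordered abelian group such that:*

1. *isomorphic clusters have the same cost;*
2. *null clusters have cost zero;*
3. *every cluster $C$ with at least two points has a partition $\{A,B\}$ with $f(A)+f(B)\le f(C)$.*

By induction on $|C|$, costs are nonnegative. For a collection $S$ of clusters, put $f(S)=\sum_{C\in S}f(C)$. We call $f$ *monotone* if raising distances in a cluster never lowers its cost. A real $f$ is *homogeneous* if there is $p>0$ such that $f(\lambda C)=\lambda^pf(C)$ for all $C$ and all $\lambda>0$.

**Definition 3 (Objective-based clustering function)** *$F$ is objective-based if there is a cost function $f$ such that, on every input, $F(X,k)$ is the set of $k$-clusterings of least cost. We then say that $F$ minimizes $f$.*

The following are cost functions.

- *Min-sum:* $\sum_{\{x,y\}\subseteq C}d(x,y)$.
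- *$k$-means:* $\frac1{|C|}\sum_{\{x,y\}\subseteq C}d(x,y)^2$.
- *Sum of diameters:* the diameter of $C$.
- *$k$-medoids with exponent $p>0$:* $f_p(C)=\min_{c\in C}\sum_{x\in C}d(x,c)^p$.

In each case, condition 3 is met by splitting off one point. For $k$-means, take a point $x$ maximizing $\sum_y d(x,y)^2$. For $f_p$, fix an optimal center and take any other point.

**Definition 4 (Center-based clustering function)** *An ordinary clustering function is center-based if it minimizes $f_p$ for some $p>0$.*

The centers are data points because the input has no ambient space.

## 5 Properties of Clustering Functions

Each property below applies both to clustering functions and to ordinary ones. In the ordinary case, all distances mentioned are finite.

### 5.1 Locality

**Definition 5 (Locality)** *$F$ is local if the following holds whenever $S$ is selected in $X$ and $\emptyset\ne S'\subseteq S$. An $|S'|$-clustering $T$ of $\bigcup S'$ is selected in $\bigcup S'$ if and only if $(S\setminus S')\cup T$ is selected in $X$.*

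The case $T=S'$ says that part of a selected clustering is selected. This is the property in [3]. The other cases say that tied solutions of a part may replace one another.

### 5.2 Consistency

**Definition 6 (Outer consistency)** *Let $S\in F(X,d,k)$ and let $T$ be a $k$-clustering of $(X,d)$. Let $d'\ge d$ agree with $d$ inside every cluster of $S$ and of $T$. $F$ is outer consistent if in this situation*
$$T\in F(X,d',k)\iff T\in F(X,d,k).$$
*It is weakly outer consistent if this holds whenever all the changed distances become infinite.*

Again $T=S$ gives the property in [3]. The other cases say that a change affecting neither $S$ nor $T$ cannot create or break a tie between them.

### 5.3 Richness

Extended richness [3] says that any given groups of points can be placed so that they become the clusters. We use two relatives of it.

**Definition 7 (Cohesion)** *$F$ is cohesive if, for every input $(X,k)$ and every null cluster $Z$ disjoint from $X$, the distances between $X$ and $Z$ can be chosen so that some member of $F(X\cup Z,k+1)$ has $Z$ as a cluster.*

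**Definition 8 (Boundedness)** *$F$ is diameter-bounded if for every $n$ and every finite $r$ there is a finite $M$ with the following property. If a data set of at most $n$ points has a $k$-clustering whose clusters have diameter at most $r$, then the clusters of every selected $k$-clustering have diameter less than $M$. Radius-boundedness is defined in the same way using the radius.*

### 5.4 Continuity, scale and centers

**Definition 9 (Continuity and scale invariance)** *$F$ is continuous if $S\in F(X,d,k)$ whenever $S\in F(X,d_j,k)$ for a sequence $d_j\to d$ having the same infinite entries as $d$. It is scale invariant if $F(\lambda X,k)=F(X,k)$ for all $\lambda>0$.*

Continuity allows the output to change as the data move, provided that it passes through a tie.

**Definition 10 (Voronoi property)** *Voronoi centers for a clustering are points, one in each cluster, such that every point is at least as close to the center of its own cluster as to any other center. $F$ is Voronoi if every selected clustering of an ordinary data set has Voronoi centers.*

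## 6 Main result

**Theorem 11** *A clustering function is objective-based if and only if it is local, weakly outer consistent and cohesive. Any two cost functions that it minimizes rank all finite collections of clusters in the same way.*

Each direction has its own subsection.

### 6.1 The properties imply that the function is objective-based

**Lemma 12** *A local, weakly outer consistent and cohesive clustering function is objective-based.*

Fix such a function $F$. We first show that null clusters can be added and rearranged freely. We then use them to build switches, and use the switches to define the cost.

**Lemma 13** *If $P$ is selected in $X$ and $Z$ is a null cluster, then $P\cup\{Z\}$ is selected in $X\sqcup Z$.*

**Proof:** For suitable distances between $X$ and $Z$, cohesion gives a selected clustering $R\cup\{Z\}$ with $|R|=|P|$. By locality we may replace $R$ by $P$. By weak outer consistency we may then make those distances infinite. ■

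**Lemma 14** *Every null clustering is selected.*

**Proof:** Let $N$ be a null clustering of $X$. For each $Z\in N$, add a copy $Z'$ at infinite distance from everything else. The partition of $X$ into singletons is selected, being the only $|X|$-clustering. By Lemma 13, it stays selected when the clusters $Z'$ are added.

By locality, the singletons of $Z$ together with $Z'$ are selected in $Z\sqcup Z'$. By symmetry, so are the singletons of $Z'$ together with $Z$. Use locality to make this replacement for each $Z$ in turn. The resulting selected clustering contains $N$, so $N$ is selected. ■

**Lemma 15** *Let $S$ be selected in $W$, let $X\subsetneq W$, and let $(X,k)$ be an input. Suppose that at most $k$ clusters of $S$ meet $X$, and that each of them lies in $X$ or has exactly one point in $X$. Let $N$ be a null clustering of $W\setminus X$ with $|S|-k$ clusters. Then $P\cup N$ is selected in $W$ for every $P\in F(X,k)$.*

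**Proof:** Let $R_0$ consist of the clusters of $S$ that lie in $X$, and let $R_1$ consist of the singletons of the remaining points of $X$. Then $R=R_0\cup R_1$ has $k-j$ clusters for some $j\ge0$.

The collection $N\cup R_1$ is a null clustering of $\bigcup(S\setminus R_0)$ with $|S\setminus R_0|-j$ clusters. Refine it to a null clustering with exactly $|S\setminus R_0|$ clusters. By Lemma 14 and locality, the refinement can replace $S\setminus R_0$. So some clustering $R\cup T$ is selected, where $T$ partitions $W\setminus X$ and $|T|=|N|+j$.

Add $j$ null pairs, each at infinite distance from everything else. Let $\Pi$ be the collection of these pairs, and let $\Pi^\circ$ be their $2j$ singletons. By Lemma 13, $R\cup T\cup\Pi$ is selected. We make two replacements using locality.

- Replace $T\cup\Pi$ by $N\cup\Pi^\circ$. Both have $|N|+2j$ clusters, and the latter is selected by Lemma 14.
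- Replace $R\cup\Pi^\circ$ by $P\cup\Pi$. Both have $k+j$ clusters, and the latter is selected by Lemma 13.

Thus $P\cup N\cup\Pi$ is selected, and hence so is $P\cup N$. ■

**Definition 16 (Switches and circuits)** *Let $X$ and $X'$ be sets of $n$ points each, at infinite distance from one another. A switch $\sigma$ with sides $X$ and $X'$ consists of $n^2$ new points $[x,x']$, where $x\in X$ and $x'\in X'$. The line of a point $z\in X\cup X'$ consists of $z$ and the $n$ new points having $z$ as a coordinate. Points on a common line are at distance zero. All other distances involving new points are infinite.*

*A circuit is a data set obtained from some $X_1\sqcup\dots\sqcup X_m$ by adding switches whose sides are unions of the sets $X_i$. These sets are the parts of the circuit.*

We use only three facts about switches. The first two are immediate.

**(S1)** Each side $X$ has a *cover*, meaning a null $n$-clustering of $X\cup\sigma$ with exactly one point of $X$ in each cluster. The lines of the points of $X$ form one.

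**(S2)** The construction is symmetric in the two sides and uses them only as sets. So if a permutation of the points in the parts preserves distances and permutes the pairs of sides, it extends to an automorphism of the circuit.

Covers are unaffected by changes of the distances within a side. By Lemma 14 and locality, replacing one cover of a side by another in the same switch does not affect whether a clustering is selected. We therefore leave the choice of covers unspecified.

For the third fact, call a partition $S$ of a circuit *tidy* if:

- (a) each member of $S$ lies in one part, or contains at most one point from the parts; and
- (b) each switch $\sigma$, with sides of size $n$, has a side $X_\sigma$ such that at least $n$ members of $S$ meet $\sigma$ and lie in $X_\sigma\cup\sigma$.

**Lemma 17** *If $W$ is a circuit and $(W,K)$ is an input, then $F(W,K)$ contains a tidy clustering.*

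**Proof:** We show that every clustering is tidy. A cluster without switch points lies in one part. A cluster containing $[x,x']$ lies in the union of the lines of $x$ and $x'$. Apart from $[x,x']$ itself, each point of the first line is at infinite distance from each point of the second. So the cluster lies in a single line, which gives (a).

Label each cluster meeting $\sigma$ by one point whose line contains it. The cluster of $[x,x']$ is labeled $x$ or $x'$. Hence all points of $X$ occur as labels, or all points of $X'$ do. This gives (b). ■

**Lemma 18** *Let $W$ be a circuit, and let $E_1,\dots,E_m$ be unions of parts such that each $(E_i,k)$ is an input. Suppose that:*

1. *each $W\setminus E_i$ has a clustering $N_i$ made of one cover from each switch;*
2. *however one side is chosen from each switch, some $E_i$ is disjoint from all the chosen sides.*

*Then there is an $i$ such that $P\cup N_i$ is selected for every $P\in F(E_i,k)$.*

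**Proof:** All the $N_i$ have the same number $L$ of clusters. Take a tidy $S\in F(W,L+k)$, and take $E_i$ disjoint from all the sides $X_\sigma$. The clusters provided by (b) are distinct for distinct switches, so at least $L$ clusters of $S$ avoid $E_i$. Therefore at most $k$ meet it. By (a), each of these lies in $E_i$ or has exactly one point there. Now apply Lemma 15. ■

A *profile* is a finite nonempty multiset of clusters, taken up to isomorphism. We write $A+B$ for the sum of multisets. The *shape* of a profile is $(n,k)$, where $n$ is its total number of points and $k$ is its number of clusters. We identify a profile with the $\sqcup$-union of its clusters. This data set has exactly one $k$-clustering.

**Definition 19 (The relation $\preceq$)** *For profiles $A,B$ of the same shape, let $W(A,B)$ be the circuit whose parts are the clusters of $A$ and $B$, with one switch between $A$ and $B$. Let $S_A$ consist of the clusters of $A$ and a cover of $B$, and define $S_B$ symmetrically. We write $A\preceq B$ if $S_A$ is selected.*

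By (S2), $B\preceq A$ means that $S_B$ is selected. By Lemma 18, $A\preceq B$ or $B\preceq A$ always holds. In particular, $A\preceq A$.

The next lemma shows that $\preceq$ determines $F$.

**Lemma 20** *Let $P\in F(X,k)$ and let $Q$ be a $k$-clustering of $X$. Then $P\preceq Q$ as profiles. Moreover, $Q\preceq P$ if and only if $Q\in F(X,k)$.*

**Proof:** Join $X$ by a switch to a copy $X'$. Let $N$ and $N'$ be covers of $X$ and $X'$, and let $P',Q'$ be the copies of $P,Q$. By Lemma 18 and symmetry, both $P\cup N'$ and $P'\cup N$ are selected. By locality, $Q'\cup N$ is selected if and only if $Q\in F(X,k)$.

Make the distances between different clusters of $P$ infinite, and do the same for $Q'$. The result is $W(P,Q)$. No distance changes inside a cluster of $P\cup N'$ or of $Q'\cup N$. By weak outer consistency, the first remains selected, and the second is selected exactly when it was before. ■

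We now rule out cycles. In the next two lemmas, $A,B,C$ are profiles of the same shape, and $D$ is a profile or is empty.

**Lemma 21** *If $A\preceq B$, $B+D\preceq C+D$ and $C\preceq A$, then the three reverse relations hold as well.*

**Proof:** Let $A',D'$ be copies of $A,D$. Start from $A\sqcup B\sqcup D\sqcup C\sqcup D'\sqcup A'$ and add three switches:

- $\sigma_1$ between $A$ and $B$;
- $\sigma_2$ between $B\cup D$ and $C\cup D'$;
- $\sigma_3$ between $C$ and $A'$.

Define four clusterings of this circuit by the following table.

| | keeps the clusters of | $\sigma_1$ covers | $\sigma_2$ covers | $\sigma_3$ covers |
|---|---|---|---|---|
| $S_1$ | $E_1=A\cup D$ | $B$ | $C\cup D'$ | $A'$ |
| $S_2$ | $E_2=B\cup D$ | $A$ | $C\cup D'$ | $A'$ |
| $S_3$ | $E_3=C\cup D'$ | $A$ | $B\cup D$ | $A'$ |
| $S_4$ | $E_4=A'\cup D'$ | $A$ | $B\cup D$ | $C$ |

Choose a side of each switch. If the side chosen for $\sigma_2$ is $C\cup D'$, then $E_1$ or $E_2$ avoids all three chosen sides. Otherwise $E_3$ or $E_4$ does. By Lemma 18, some $S_i$ is selected.

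For $i=1,2,3$, the clusterings $S_i$ and $S_{i+1}$ differ only on $\sigma_i$ and its two sides. There they are the two clusterings of Definition 19 for $W(A,B)$, $W(B+D,C+D)$ and $W(C,A)$, respectively. By the hypotheses and locality, $S_i$ is selected whenever $S_{i+1}$ is. Hence $S_1$ is selected.

Now make all distances between distinct points of $B$ infinite, and do the same in $C$. This changes nothing inside the clusters of $S_1$ or $S_4$, because both cover $B$ and $C$. By (S2), the new circuit has an automorphism exchanging $A$ with $A'$, $D$ with $D'$, and $B$ with $C$. Any bijection between $B$ and $C$ will do. Up to the choice of covers, this automorphism carries $S_1$ to $S_4$.

By weak outer consistency, $S_1$ is selected in the new circuit. By symmetry, so is $S_4$. By weak outer consistency again, $S_4$ was selected in the original circuit. Thus all four $S_i$ were selected, and locality gives the reverse relations. ■

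**Lemma 22** *The relation $\preceq$ is transitive, and $A\preceq B$ if and only if $A+D\preceq B+D$.*

**Proof:** In each case, suppose that the desired relation fails, so that its reverse holds. Lemma 21 then yields the desired relation, a contradiction.

For transitivity, apply it to $A\preceq B$, $B\preceq C$, $C\preceq A$, with $D$ empty. To add $D$, apply it to $A\preceq B$, $B+D\preceq A+D$, $A\preceq A$. To cancel $D$, apply it to $B\preceq A$, $A+D\preceq B+D$, $B\preceq B$. ■

**Proof of Lemma 12:** Shape extends additively to the free abelian group on the isomorphism types of clusters. Let $\Lambda$ be the subgroup of elements of shape $(0,0)$. Each element of $\Lambda$ has the form $B-A$ for profiles of the same shape. Put
$$\Lambda_+=\{B-A: A\preceq B\}.$$

Membership does not depend on the representation. Indeed, if $B-A=B'-A'$, then $B+A'=B'+A$, and Lemma 22 gives
$$A\preceq B\iff A+A'\preceq B'+A\iff A'\preceq B'.$$
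The set $\Lambda_+$ is closed under addition, since $A\preceq B$ and $A'\preceq B'$ imply $A+A'\preceq B+A'\preceq B+B'$. Also $\Lambda_+\cup-\Lambda_+=\Lambda$. Hence $G=\Lambda/(\Lambda_+\cap-\Lambda_+)$ is a totally ordered abelian group.

Let $s$ be a singleton and $z$ a null pair. Define $f(C)$ to be the image in $G$ of
$$C+(|C|-2)\,s-(|C|-1)\,z,$$
which has shape $(0,0)$. For profiles of the same shape the correction terms agree, so $A\preceq B$ if and only if $f(A)\le f(B)$. By Lemma 20, $F(X,k)$ is exactly the set of $k$-clusterings minimizing $f$.

It remains to check Definition 2. Condition 1 holds by construction, and the formula gives $f(s)=f(z)=0$.

Let $Z$ be null with $m\ge2$ points, and form its $\sqcup$-union with $m-1$ null pairs. Keeping $Z$ and splitting all the pairs gives a null $(2m-1)$-clustering. So does keeping the pairs and splitting $Z$ into singletons. Both are selected by Lemma 14, so $f(Z)=0$.

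Finally, let $C$ have at least two points, and take $\{A,B\}\in F(C,2)$. By Lemma 13, $\{A,B,z\}$ is selected in $C\sqcup z$. Comparing it with the clustering that keeps $C$ and splits $z$ gives $f(A)+f(B)\le f(C)$. ■

### 6.2 Every objective-based function is local, weakly outer consistent and cohesive

**Lemma 23** *If $F$ minimizes a cost function $f$, then $F$ is local, weakly outer consistent and cohesive. If $f$ is monotone, then $F$ is outer consistent.*

**Proof:** In Definition 5, $S'$ is optimal for its union, since otherwise $S$ could be improved. Both sides of the required equivalence then say that $f(T)=f(S')$.

In Definition 6, every $k$-clustering for $d'$ is also one for $d$. Its cost is the same if the changed distances became infinite, and it is no smaller under $d'$ if $f$ is monotone. The costs of $S$ and $T$ do not change. So the optimal value does not change, and neither does the optimality of $T$.

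For cohesion, take an optimal $(k+1)$-clustering of $X\sqcup Z$, with $j$ clusters in $Z$. Merge these clusters and make $j-1$ splits in $X$, which is possible because $k\le|X|$. By conditions 2 and 3, this can be done without raising the cost. ■

**Theorem 11 restated** *A clustering function is objective-based if and only if it is local, weakly outer consistent and cohesive. Any two cost functions that it minimizes rank all finite collections of clusters in the same way.*

**Proof:** Lemmas 12 and 23 give the equivalence. Let $f$ be any cost function that $F$ minimizes. In $W(A,B)$, the clusterings $S_A$ and $S_B$ cost $f(A)$ and $f(B)$, and one of them is selected. Therefore
$$f(A)\le f(B)\iff S_A\text{ is selected in }W(A,B). \tag{1}$$
The right side does not involve $f$. Any two collections can be brought to the same shape by adding singletons and null pairs, because $(1,1)$ and $(2,1)$ generate $\mathbb Z^2$. This padding does not change their costs. ■

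## 7 Restrictions of a Cost Function and Corresponding Characterizations

### 7.1 Real-valued cost functions

We use Hölder's theorem: every Archimedean totally ordered group is order-isomorphic to a subgroup of $(\mathbb R,+)$. We also use the fact that an order-preserving isomorphism between subgroups of $\mathbb R$ is multiplication by a positive constant. See [10, Chapter IV] for both.

**Lemma 24** *Let $f$ be a cost function, and consider the relation $f(A)\le f(B)$ between profiles of the same shape. If it is preserved under limits of the distances within the clusters, then the ordered group generated by the values of $f$ embeds in $\mathbb R$, and $f$ becomes continuous. If the relation is also preserved under rescaling, then this real $f$ is homogeneous.*

**Proof:** By padding, the hypotheses extend to collections of different shapes. Let $G$ be the group generated by the values of $f$. We may assume that $G\neq0$.

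The clusters on $m$ labeled points form a connected space $V=[0,\infty)^{\binom m2}$. Every $g\in G$ has the form $f(B)-f(A)$, so the conditions $f(C)\le g$ and $f(C)\ge g$ define closed subsets of $V$. Consequently, for $C_0\in V$ and $0<h\in G$, the set
$$\{C\in V:|f(C)-f(C_0)|<h\} \tag{2}$$
is open.

Fix $h>0$, and let $H$ be the subgroup of all $g$ with $|g|\le jh$ for some integer $j$. Since the sets (2) are open, the preimage of each coset of $H$ is open. As $V$ is connected and contains a null cluster, $f(V)\subseteq H$. This holds for every $m$, so $H=G$. Thus $G$ is Archimedean and embeds in $\mathbb R$. A nonzero subgroup of $\mathbb R$ is dense or has a least positive element. In both cases, openness of the sets (2) gives continuity.

Under the second hypothesis, $f(B)-f(A)\mapsto f(\lambda B)-f(\lambda A)$ is a well-defined order-preserving automorphism of $G$. So $f(\lambda C)=\varphi(\lambda)f(C)$ for some $\varphi(\lambda)>0$. The function $\varphi$ is multiplicative and continuous. It tends to zero as $\lambda\to0$, because null clusters cost zero. Hence $\varphi(\lambda)=\lambda^p$ with $p>0$. ■

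**Theorem 25** *Let $F$ be an objective-based clustering function.*

1. *$F$ is outer consistent if and only if its cost function is monotone.*
2. *$F$ is continuous if and only if it minimizes a continuous real cost function. That function is unique up to a positive factor.*
3. *A continuous $F$ is scale invariant if and only if that function is homogeneous.*

**Proof:** The "if" statements follow from Lemma 23 and the definitions.

Suppose that $F$ is outer consistent, and let the cluster $C'$ arise from $C$ by raising distances. In $W(C,C)$, keeping the first copy and covering the second is selected. It stays selected when the second copy is changed to $C'$. By (1), $f(C)\le f(C')$.

By (1) again, continuity and scale invariance of $F$ give the respective hypotheses of Lemma 24. By Theorem 11, any two real cost functions for $F$ are related by an order-preserving isomorphism of the groups they generate, and hence by a positive factor. ■

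### 7.2 Ordinary inputs

We now remove the cannot-link constraints, using boundedness to simulate them by large distances.

Write $d_M$ for $d$ with each $\infty$ replaced by $M$. Fix a nonprincipal ultrafilter on the positive integers, and say that a statement holds for *most* $M$ if it holds on a member of the ultrafilter. For an ordinary clustering function $F$, the set $F(X,d_M,k)$ has finitely many possible values as $M$ varies. Let $F^*(X,d,k)$ be the value taken for most $M$.

**Lemma 26** *Let "width" mean either diameter or radius. Let $F$ be an ordinary clustering function that is local, outer consistent, cohesive and width-bounded. Read "cluster" as "data set of finite width", and define clusterings and inputs accordingly. Then $F^*$ is a local, weakly outer consistent clustering function extending $F$. It satisfies the conclusion of Lemma 13 for every $Z$ of diameter zero.*

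**Proof:** Let $(X,d,k)$ be an input. By boundedness, for large $M$ the members of a partition in $F(X,d_M,k)$ have width less than $M$. So they have finite width under $d$, and $F^*$ returns clusterings. Each instance of isomorphism invariance, locality or weak outer consistency involves finitely many inputs and holds for $F$ at every large $M$. It therefore holds for $F^*$.

Let $P\in F^*(X,d,k)$, and take a large $M$ with $P\in F(X,d_M,k)$. Let $Y_t$ consist of $(X,d_M)$ and $Z$, with all distances between them equal to $t$. By cohesion, locality and outer consistency, $P\cup\{Z\}$ is selected in $Y_t$ for some $t\ge M$.

Take $S\in F(Y_M,k+1)$. By boundedness, no cluster of $S$ meets both $X$ and $Z$. So passing from $Y_M$ to $Y_t$ changes nothing inside the clusters of $S$ or of $P\cup\{Z\}$. By outer consistency, $P\cup\{Z\}$ is selected in $Y_M$. This holds for most $M$, as required. ■

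**Theorem 27** *An ordinary clustering function is local, outer consistent, cohesive, continuous, scale invariant and diameter-bounded if and only if it minimizes a real cost function that is monotone, continuous, homogeneous, and positive on all clusters that are not null.*

**Proof:** Suppose that $F$ has the six properties. By Lemma 26 and Theorem 11, $F^*$ is objective-based.

Beyond some threshold for $M$, no member of $F(X,d_M,k)$ joins a pair with $d=\infty$. The threshold depends only on $|X|$ and an upper bound on the finite distances. By outer consistency, $F(X,d_M,k)$ is the same for all real $M$ beyond it. Hence $F^*$ inherits outer consistency, continuity and scale invariance. Theorem 25 gives a monotone, continuous, homogeneous real cost $f$.

Suppose that $f(C)=0$ for a cluster $C$ that is not null. Form an ordinary data set from $\lambda C$ and a null cluster $Z$ with $|Z|=|C|$. It has a null $(|C|+1)$-clustering. But $\lambda C$ together with the singletons of $Z$ also costs zero, and so is selected. For large $\lambda$ this contradicts boundedness.

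Conversely, let $f$ be as stated. By compactness and homogeneity, on clusters of at most $n$ points $f$ lies between two positive multiples of the $p$-th power of the diameter. This gives boundedness. It also shows that when $X$ and $Z$ are far enough apart, the optimal $(k+1)$-clusterings of $X\cup Z$ are those of $X\sqcup Z$. The remaining properties follow from Lemma 23 and Theorem 25. ■

The class in Theorem 27 contains $k$-means, min-sum and the sum of diameters.

### 7.3 Center-based clustering

**Theorem 28** *An ordinary clustering function is center-based if and only if it is local, outer consistent, cohesive, continuous, scale invariant, radius-bounded and Voronoi.*

In the next three lemmas, $F$ is an ordinary clustering function with these seven properties.

**Lemma 29** *For every $n$ and $r$ there is $M_1(n,r)$ with the following property. Suppose that an ordinary data set of at most $n$ points has a $k$-clustering with radii at most $r$. Then every selected $k$-clustering has Voronoi centers such that each point is within $M_1(n,r)$ of its own center.*

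**Proof:** Let $M_1$ be the bound of Definition 8 for $n+1$ and $r$. Add a point $w$ at distance $M_1$ from all others. By boundedness, $\{w\}$ is a cluster of every selected $(k+1)$-clustering. If $S$ is a selected $k$-clustering of the original set, locality shows that $S\cup\{\{w\}\}$ is selected. Its Voronoi centers include $w$, so every point is within $M_1$ of its own center. ■

**Lemma 30** *$F$ minimizes a continuous homogeneous real cost function that vanishes on all sets of radius zero.*

**Proof:** In this proof only, "cluster" means a data set of finite radius, and "null" means of radius zero. We apply Section 6.1 to $F^*$.

Two elementary facts used there remain true. A cluster in $X\sqcup Y$ lies in $X$ or in $Y$. A cluster with at least two points splits into two clusters, which can be taken null if it is null: fix a center and split off another point. Lemma 26 supplies locality, weak outer consistency, and Lemma 13 for null pairs. Outside the proof of Lemma 14, Lemma 13 was used only for pairs. So it suffices to prove Lemma 14 again, and to give a switch satisfying (S1), (S2) and Lemma 17.

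*Null clusterings are selected.* Let $N$ be a null $k$-clustering of $(X,d)$. In $d_M$, add $\delta>0$ to all distances between different members of $N$. The clustering $N$ has radii zero at every scale. By radius-boundedness and scale invariance, every selected $k$-clustering has radii zero too. Such a clustering refines $N$, and so equals $N$. Letting $\delta\to0$ gives $N\in F(X,d_M,k)$ for every $M$.

*The switch.* Let the sides $X,X'$ have $n$ points each. Introduce a *port* $\hat z$ for each $z\in X\cup X'$, and $n$ *links* for each pair $(x,x')\in X\times X'$. Set the following distances to zero:

- between $z$ and $\hat z$;
- between $\hat x$ and $\hat x'$, for all $x\in X$ and $x'\in X'$;
- between each link of $(x,x')$ and the two ports $\hat x,\hat x'$.

All other new distances are infinite. Property (S2) is clear. To cover $X$, use the ports $\hat x$ as centers. Assign $x$ and the links of all pairs $(x,\cdot)$ to $\hat x$, and distribute the ports of $X'$ arbitrarily. This gives (S1).

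*Tidy clusterings.* Let $(W,K)$ be an input, where $W$ is a circuit built with these switches. Let $r\ge1$ bound its finite distances, and let $M>M_1(|W|,r)$. We show that $F(W,d_M,K)$ contains a tidy partition.

Change every distance between a point $z$ and one of its ports to $\delta\in(0,1]$. Take a selected $K$-clustering with centers as in Lemma 29. Each point is then at finite $d$-distance from its center.

Consider a port $\hat z$, and a link of a pair involving $z$. The center of that link is the link itself or one of its two ports. All three are at distance zero from $\hat z$. So the center of $\hat z$ is at distance zero from it, and is therefore not $z$. It follows that a cluster centered in a part lies in that part. A cluster centered at a port $\hat z$ of $\sigma$ lies in $\sigma\cup\{z\}$, and one centered at a link lies in $\sigma$. This gives (a).

If all the ports of one side of $\sigma$ are centers, their clusters give (b). Otherwise there are $x\in X$ and $x'\in X'$ such that neither $\hat x$ nor $\hat x'$ is a center. Then all $n$ links of $(x,x')$ are centers, and their clusters give (b).

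Some tidy partition is thus selected along a sequence $\delta\to0$. By continuity, it is selected at $\delta=0$. This proves Lemma 17 for $F^*$.

*The cost.* Section 6.1 now gives a group-valued cost function $f$, minimized by $F^*$, that vanishes on sets of radius zero. Restrict it to ordinary sets. We check the hypotheses of Lemma 24.

Let $A,B$ be profiles of ordinary sets with shape $(n,k)$, and take $M$ as above for $W(A,B)$. On the ordinary data set $(W(A,B),d_M)$, the function $F$ minimizes $f$ and selects a tidy $(n+k)$-clustering $S$.

Suppose that $X_\sigma=B$. Then at most $k$ members of $S$ meet $A$, and none meets two of its $k$ parts. So every part of $A$ with at least two points is a member of $S$, and $f(S)\ge f(A)$. Likewise, $f(S)\ge f(B)$ if $X_\sigma=A$. Since $S_A$ and $S_B$ cost $f(A)$ and $f(B)$, the optimal value is the smaller of these. Hence
$$f(A)\le f(B)\iff S_A\in F(W(A,B),d_M,n+k).$$

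A single $M$ serves for a convergent sequence of pairs $A,B$, so continuity of $F$ gives the first hypothesis of Lemma 24. If $S_A$ is selected, it remains selected after rescaling, so $f(\lambda A)\le f(\lambda B)$. This is the second hypothesis. ■

**Lemma 31** *The cost function $f$ of Lemma 30 is a positive multiple of $f_p$, where $p$ is its degree of homogeneity.*

**Proof:** A pair at distance $t$ costs $\gamma t^p$ for some $\gamma\ge0$. We show that $f(C)=\gamma f_p(C)$. By continuity, we may assume that $C$ has $m\ge2$ points at positive mutual distances.

Let $r\ge1$ bound these distances, and fix $M>M_1(3m+3,r)$. In the data sets below, every unspecified distance is $M$. Each has at most $3m+3$ points and a 2-clustering with radii at most $r$. By Lemma 29, its selected 2-clusterings have Voronoi centers with every point at distance less than $M$ from its own center.

For $c\in E$, let $E^c$ be $E$ together with two new points, called *pins*, at distance zero from $c$. Let $Z=\{a\}^a$ for a new point $a$. Let $h(t)$ be the cost of $\{a,y\}^a$ when $d(a,y)=t$.

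*Step 1: the cost of a pinned set is a sum.* Let $E\subseteq C$, let $c,y\in E$ be distinct, and put $t=d(y,c)$. Consider $E^c\cup Z$ with $d(y,a)=t'$.

If $a$ were not a center, both of its pins would be centers, and no center would be left for $E$. So $a$ is a center, and in the same way so is $c$. Every point other than $y$ has only one possible center, and $y$ goes to the nearer one.

Thus $\{E^c,Z\}$ is selected when $t'>t$, and $\{(E\setminus\{y\})^c,\,Z\cup\{y\}\}$ is selected when $t'<t$. By continuity, both are selected when $t'=t$. So $f(E^c)=f((E\setminus\{y\})^c)+h(t)$. Since $f(\{c\}^c)=0$,
$$f(E^c)=\sum_{y\in E\setminus\{c\}}h(d(y,c)). \tag{3}$$

*Step 2: a set costs as much as its cheapest pinned version.* Let $E\subseteq C$ have at least two points. To $E\cup Z$ add, for each $c\in E$, two points $u_c,v_c$ at distance $\alpha$ from $c$ and $\beta$ from $a$, where $\alpha,\beta\in[0,1]$.

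As before, $a$ is a center. The other center is at distance less than $M$ from all of $E$, so it is some $c\in E$. For $c'\ne c$, the points $u_{c'},v_{c'}$ go to $a$.

If $(\alpha,\beta)=(\delta,0)$ with $\delta>0$, the cluster of $c$ is $E$. If $(\alpha,\beta)=(0,\delta)$, it is $E\cup\{u_c,v_c\}$. Let $\delta\to0$, in the second case along a sequence on which $c$ is fixed. Both clusterings are then optimal at $\alpha=\beta=0$.

At these values, $E\cup\{u_{c'},v_{c'}\}$ is a copy of $E^{c'}$ for every $c'\in E$. Its complement has radius zero, and so does the complement of $E$. Therefore
$$f(E)=\min_{c'\in E}f(E^{c'}). \tag{4}$$

*Step 3: identifying $h$.* Applying (4) to a pair $\{c,y\}\subseteq C$ gives $h(d(y,c))=\gamma\,d(y,c)^p$. Applying (3) and (4) to $C$ now gives $f(C)=\gamma f_p(C)$.

If $\gamma$ were zero, every clustering would be selected, contrary to radius-boundedness. So $\gamma>0$. ■

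**Proof of Theorem 28:** Lemmas 30 and 31 show that the properties are sufficient.

Conversely, let $F$ minimize $f_p$, which is monotone, continuous and homogeneous. If $C$ has radius $\rho$, then $\rho^p\le f_p(C)\le|C|\rho^p$. This gives radius-boundedness, and the first five properties follow as in the proof of Theorem 27.

For the Voronoi property, choose an optimal center in each cluster of a selected clustering. A point strictly closer to another center is not itself a center. Moving it would keep $k$ clusters and lower the cost, which is impossible. ■

## 8 Conclusions

A user who accepts locality, outer consistency and cohesion, and who wants cannot-link constraints respected, is already committed to minimizing a sum of cluster costs. By (1), any two collections of clusters can be compared under that cost with a single run of the clustering function. On ordinary inputs, the seven properties of Theorem 28 leave only an exponent to be chosen.

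The proofs use the tie clauses in Definitions 5 and 6, and they use data sets that violate the triangle inequality. They do not settle the same questions for functions defined only on metric or Euclidean data. We also do not claim that our lists of properties are minimal. Of the three families named in [3], spectral clustering remains. It is shown there not to be local, so it needs a different starting point.

## 9 Appendix: linkage-based clustering is objective-based

We show that, ties aside, the class of Theorem 11 contains the class studied in [3].

A linkage-based function starts from singletons and repeatedly merges the two clusters $A,B$ minimizing a real number $\ell(A,B)$. This number depends only on the isomorphism type of $A\cup B$ with its partition $\{A,B\}$. Call an ordinary data set *tie-free* if distinct points are at positive distance and, within each of its clusterings, different pairs of clusters have different values of $\ell$. Subsets of tie-free sets are tie-free.

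**Theorem 32** *For every linkage-based function there is an objective-based function that selects exactly its output on every tie-free input.*

**Proof:** For a tie-free $C$, let $w(C)$ be the sequence of merge values in a complete run on $C$. Cut such a sequence into *blocks* by starting a new block at every entry that exceeds all earlier entries. Order all finite nonempty real sequences lexicographically after appending $\infty$ to each. The blocks of a sequence are strictly increasing in this order.

Take the free abelian group on a generator $e_0$ and on a generator $e_b$ for each such sequence $b$. Order it lexicographically, with $e_0$ most significant, and with $e_b$ more significant than $e_{b'}$ when $b$ precedes $b'$. For tie-free $C$, put
$$f(C)=(|C|-1)\,e_0-\sum_{b\text{ a block of }w(C)}e_b .$$
Give null clusters cost zero, and give all remaining clusters cost $(|C|-1)e_0$. Splitting a cluster that is not null lowers the coefficient of $e_0$, so $f$ is a cost function.

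Let $Q$ be a $k$-clustering of a tie-free set $X$. Run the linkage procedure on $X$, allowing only merges inside members of $Q$. Let $w(Q)$ be the resulting sequence of $|X|-k$ values.

Suppose that this run starts a block of some $w(C)$, $C\in Q$, at value $v$. All merges available in other members of $Q$ have value above $v$, while the rest of the block has values at most $v$. So the block is completed without interruption, and afterwards every available value exceeds $v$. Hence the blocks of $w(Q)$ are those of the sequences $w(C)$, sorted by first entry.

Let $P$ be the linkage output, and let $Q\ne P$. The run for $P$ is the unrestricted run. At the first step where the two runs differ, it has the smaller value. So $w(P)$ is lexicographically smaller than $w(Q)$.

Let $b$ and $b'$ be the first differing blocks of $w(P)$ and $w(Q)$. The block $b$ is not a proper prefix of $b'$, since the next entry of $w(P)$ would then be a new maximum and would exceed the corresponding entry of $w(Q)$. In every other case $b$ precedes $b'$. The terms in $e_0$ and the terms of the earlier blocks cancel in $f(P)-f(Q)$, so its most significant term is $-e_b$. Thus $f(P)<f(Q)$. ■
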